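\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf How Much Levenberg--Marquardt Regularization\\ Does a Cubic Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the cubic model in a third-order Newton method has no local minimum, one can restore it by adding $\alpha I$ to the Hessian. We study the set of parameters $\alpha$ for which this works. Increasing $\alpha$ can destroy a local minimum: in $n$ variables the set can consist of $2^{n}/24$ disjoint intervals, even for a strongly convex objective, and this is sharp up to a factor $O(n)$. Although each $\alpha$ can be tested by semidefinite programming, approximating the smallest one within a factor $2^{n/2}$ is strongly NP-hard. For a Gaussian random cubic, in contrast, the set is a single ray with high probability, and we compute the limit of its endpoint.
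\end{abstract}

\section{Introduction}

A Newton-type method can take a step only if its local model has a minimum. For quadratic models the classical safeguard is that of Levenberg and Marquardt (LM)~\cite{Lev,Mar}, which replaces the Hessian $Q$ by $Q+\alpha I$. It is easy to say which parameters make the step well-defined: they form the ray $\alpha>-\lambda_{\min}(Q)$.

The third-order Newton method~\cite{AZ,Z1} moves to the local minimum of the cubic Taylor model, which Ahmadi and Zhang~\cite{AZ} showed how to find by semidefinite programming (SDP). This minimum may fail to exist even when $Q\succ0$. Zhang~\cite[Section 4.2]{Z1} therefore applies LM regularization and gives an explicit sufficient parameter $\alpha_{LM}$. He notes that $\alpha_{LM}$ is generally too large, and that asking for the smallest parameter leads to a quadratic matrix constraint. Cai, Zhu, Cartis and Zardini~\cite{Cai} obtain a globally convergent method by raising the parameter until a local minimum appears, with $\alpha_{LM}$ as a backstop. A faster solver for a fixed parameter is given in~\cite{Z2}. To our knowledge, only sufficient conditions on the parameter have been established.

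This paper asks what the set of \emph{all} parameters that work looks like. One would expect a ray, at least when $Q\succ0$, since regularization only makes the model more convex. However, the cubic
\begin{equation}\label{eq:example}
p(x_1,x_2,y)=\tfrac12x_1^2-x_1+x_2^2-x_2+\tfrac12(1+36x_1-60x_2)y^2
\end{equation}
has $Q\succ0$, and its regularization has a strict local minimum exactly for $\alpha\in[0,1)\cup(2,\infty)$. Regularization enlarges the region where the model is convex, but it also moves the minimizer, which may leave that region. We show that this can happen exponentially often, that it makes the smallest parameter intractable, and that it does not happen for typical Gaussian cubics.

The closest worst-case results concern piecewise linear regularization paths of convex problems. These can have exponentially many pieces for support vector machines~\cite{GJM} and the Lasso~\cite{MY}, and Sharma~\cite{Sha} uses such a path to prove hardness of tuning the Lasso against a validation loss. There a solution exists for every parameter, whereas here existence itself is in question. On the random side, Fyodorov and Williams~\cite{FW} count the minima of a stationary Gaussian field in a confining well, where weak confinement produces exponentially many. A cubic has at most one strict local minimum, and the transition we find is from none to one. Our proof of it rests on a theorem of Huang and Sellke~\cite{HS} about random polynomials on a sphere.

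\subsection*{Organization and Contributions}

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:structure}, we characterize the sets of parameters that occur (Proposition~\ref{prop:universal}) and bound the number of their intervals from both sides (Theorem~\ref{thm:count}). In Section~\ref{sec:complexity}, we show that it is NP-hard to decide whether regularization can destroy a given local minimum (Theorem~\ref{thm:upper}), and strongly NP-hard to approximate the smallest parameter within an exponential factor (Theorem~\ref{thm:main}). In Section~\ref{sec:random}, we find the sharp threshold for random cubics (Theorem~\ref{thm:random}), which $\alpha_{LM}$ exceeds by a factor of order at least $n^{1/4}$. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{cubic} is a real polynomial of degree at most three. As in~\cite{Z1}, we write it as
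$$p(x)=\frac16\sum_{i=1}^n x_i\,x^TH_ix+\frac12x^TQx+b^Tx+p(0),$$
where the $H_i$ are the slices of a symmetric tensor $H$. We write $\|\cdot\|$ for Euclidean and operator norms. For a polynomial $E$, we write $|E|_1$ for the sum of the absolute values of its coefficients; this norm is submultiplicative.

A \emph{second-order point} has zero gradient and positive semidefinite Hessian. We use three facts about cubics.
\begin{enumerate}
\item[(C1)] A point is a strict local minimum if and only if its gradient is zero and its Hessian is positive definite~\cite[Corollary 3.4]{AZ}.
\item[(C2)] If there is a strict local minimum, it is the only second-order point. This follows from the identity $\nabla p(x)-\nabla p(x')=\frac12(\nabla^2p(x)+\nabla^2p(x'))(x-x')$.
\item[(C3)] If $Q\succ0$, every local minimum is strict (see also~\cite[Proposition 3.4]{Cai}). Indeed, a null vector $d$ of the Hessian at a local minimum has $d^TH_id=0$ for all $i$~\cite[Theorem 3.1]{AZ}, and hence $d^TQd=0$.
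\end{enumerate}
A cubic with $Q\succ0$ is the Taylor model at the origin of $p(x)+\sigma\|x\|^4$, which is strongly convex once $16\sigma\lambda_{\min}(Q)>\|H\|^2$. Our worst-case examples all have $Q\succ0$, so they arise from strongly convex objectives.

Define
$$p_\alpha(x):=p(x)+\frac\alpha2\|x\|^2,\qquad \A(p):=\{\alpha\ge0: p_\alpha\text{ has a strict local minimum}\}.$$
(The regularizer in~\cite{Z1,Cai} is $\alpha\|x\|^2$, which changes parameters by a factor of two.) We call the elements of $\A(p)$ \emph{admissible}, and $\inf\A(p)$ the \emph{ideal parameter}. By (C1) and the implicit function theorem, $\A(p)$ is semialgebraic and open in $[0,\infty)$. It contains all large $\alpha$~\cite[Lemma 2.1]{Cai}.

One extra variable can impose a linear inequality on the regularized minimizer. The device is adapted from the representation of spectrahedra in~\cite[Theorem 4.12]{AZ}.

\begin{lemma}\label{lem:test}
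Let $q$ be a cubic, let $\ell$ be affine, and set $p(x,y)=q(x)+\frac12\ell(x)y^2$. Suppose that $q_\alpha$ has a strict local minimum $\bar x$. Then $p_\alpha$ has a strict local minimum if and only if $\ell(\bar x)+\alpha>0$, and it has no second-order point if $\ell(\bar x)+\alpha<0$.
\end{lemma}

\begin{proof}
If $\ell(\bar x)+\alpha>0$, then $(\bar x,0)$ is a strict local minimum. Conversely, let $(x,y)$ be any second-order point of $p_\alpha$. Then $(\ell(x)+\alpha)y=0$. If $y\ne0$, the diagonal Hessian entry $\ell(x)+\alpha$ vanishes, and so does the rest of its row, which is $y\nabla\ell$. Thus $y\nabla\ell=0$ in all cases. It follows that $x$ is a second-order point of $q_\alpha$, and $x=\bar x$ by (C2). The diagonal entry $\ell(\bar x)+\alpha$ is therefore nonnegative, and it is positive if $(x,y)$ is a strict local minimum.
\end{proof}

We say that $p$ is obtained from $q$ by \emph{attaching the test} $\ell$. If $\ell(0)>0$, this preserves the property $Q\succ0$.

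\section{Structure of the Admissible Set}\label{sec:structure}

We first show that the properties of $\A(p)$ listed above are its only restrictions.

\begin{proposition}\label{prop:universal}
If $A$ is obtained from $[0,\infty)$ by removing $k$ disjoint compact intervals (possibly points), then $A=\A(p)$ for a cubic in $2k+1$ variables with $Q\succ0$.
\end{proposition}

\begin{proof}
Let the intervals be $[a_i,a_i']$. For $r>0$, partial fractions give
\begin{equation}\label{eq:partial}
\frac{(\alpha+r)\prod_{i=1}^k(\alpha-a_i)(\alpha-a_i')}{\prod_{j=1}^{2k}(\alpha+j)}=\alpha+c_0+\sum_{j=1}^{2k}\frac{c_j}{\alpha+j}.
\end{equation}
Choose $r$ so large that $c_0=r-\sum_i(a_i+a_i')-\sum_jj$ is positive. For $q=\sum_j(\frac j2x_j^2-x_j)$, the minimizer of $q_\alpha$ is $\bar x_j=1/(\alpha+j)$. Attach the test $\ell=c_0+\sum_jc_jx_j$. Then $\ell(\bar x)+\alpha$ equals (\ref{eq:partial}), which for $\alpha\ge0$ is positive exactly on $A$.
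\end{proof}

Example (\ref{eq:example}) is the case of the interval $[1,2]$ with $r=7$. This construction spends two variables on each interval. To do better, we make the minimizer carry out a computation.

\subsection{Cubics That Evaluate Programs}

A \emph{program} of length $m\ge1$ is a list of polynomials $F_0=1,F_1,\dots,F_m$, called gates. We require that $F_k$ depend only on $u_0,\dots,u_{k-1}$, have degree at most two and coefficients in $\frac12\mathbb Z$, satisfy $|F_k|_1\le3$, and map $[-1,1]^k$ into $[-1,1]$. The \emph{values} of the program at $t\ge0$ are
$$\hat u_0(t)=\frac1{1+t},\qquad \hat u_k(t)=F_k(\hat u(t))\quad(1\le k\le m).$$
With the program we associate the cubic
\begin{equation}\label{eq:g}
g(u):=\sum_{k=0}^m\delta^k\Big(\frac12u_k^2-u_kF_k(u)\Big),\qquad \delta:=64^{-(m+2)}.
\end{equation}
Giving later gates geometrically smaller weights is an idea of Krentel~\cite{Kre}, used for polynomials in~\cite{BR,FGHS}. The usual penalty $\frac12(u_k-F_k)^2$ would be quartic, so we have dropped its term $\frac12F_k^2$. The next lemma shows that the minimizer still follows the program. It allows extra variables $w$ (possibly none) and a perturbation, both needed in Section~\ref{sec:complexity}.

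\begin{lemma}\label{lem:program}
We have $\nabla^2g(0)\succ0$. Moreover, let $t_0,\dots,t_m\ge0$, let $W\succeq I$, and let $E(u,w)$ be a cubic with $|E|_1\le\delta^{m+2}$. Define $\bar u\in[-1,1]^{m+1}$ recursively by $\bar u_k=F_k(\bar u)/(1+t_k)$. Then
$$G(u,w):=g(u)+\frac12\sum_{k=0}^m\delta^kt_ku_k^2+\frac12w^TWw+E(u,w)$$
has a strict local minimum with $\|u-\bar u\|_\infty\le0.01$ and $\|w\|\le1$.
\end{lemma}

\begin{proof}
Let $r_k=10^{k-m-2}$ and $B=\{(u,w):|u_k-\bar u_k|\le r_k\text{ for all }k,\ \|w\|\le1\}$. We show that $\nabla^2G\succ0$ on $B$, and that the minimum over $B$ is interior. For $\|u\|_\infty\le1.01$ we have
$$\sum_i|\partial_iF_k(u)|\le7,\qquad |d^T\nabla^2F_k\,d|\le6\max_{i<k}d_i^2.$$
On $B$, both $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $12|E|_1\le\delta^{m+1}$.

Given a direction $d$, put $z=(\sum_k\delta^kd_k^2)^{1/2}$. Then $|d_k|\le\delta^{-k/2}z$, and $|d_i|\le\delta^{-(k-1)/2}z$ for $i<k$. For $k\ge1$, the second derivative of $\delta^ku_kF_k$ along $d$ is therefore at most $(14\delta^{1/2}+7\delta)z^2$ in absolute value. Hence, whenever $\|u\|_\infty\le1.01$,
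$$d^T\nabla^2g(u)d\ge(1-15m\delta^{1/2})z^2\ge\tfrac12\delta^m\|d\|^2.$$
This proves the first assertion, and gives $\nabla^2G\succeq(\frac12\delta^m-\delta^{m+1})I\succ0$ on $B$.

Next,
$$\delta^{-k}\partial_{u_k}G=(1+t_k)(u_k-\bar u_k)-\big(F_k(u)-F_k(\bar u)\big)-\sum_{j>k}\delta^{j-k}u_j\partial_kF_j(u)+\delta^{-k}\partial_{u_k}E.$$
On $B$, the last three terms are at most $0.7r_k$, $8\delta$ and $\delta$ in absolute value. Since $9\delta<0.3r_0$, the derivative has the sign of $u_k-\bar u_k$ on the faces $|u_k-\bar u_k|=r_k$. When $\|w\|=1$ we have $w^T\nabla_wG\ge1-\delta^{m+1}>0$. So $G$ can be decreased within $B$ from every boundary point, and its minimum over $B$ is interior.
\end{proof}

We now rescale so that LM regularization acts mainly on the input $u_0$.

\begin{corollary}\label{cor:program}
Let $\rho=\delta^{m+2}$, and let $q(x)=g(u)$, where $u_0=x_0$ and $u_k=x_k/\rho$ for $k\ge1$. Then $\nabla^2q(0)\succ0$, and for every $\alpha\ge0$ the cubic $q_\alpha$ has a strict local minimum with $\|u\|_\infty\le1.01$. If $\alpha\le2$, this minimum satisfies $\|u-\hat u(\alpha)\|_\infty\le0.01$.
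\end{corollary}

\begin{proof}
We have $q_\alpha=g+\frac\alpha2u_0^2+\frac12\alpha\rho^2\sum_{k\ge1}u_k^2$. For general $\alpha$, apply Lemma~\ref{lem:program} with $t_0=\alpha$, $t_k=\alpha\rho^2\delta^{-k}$ for $k\ge1$, and $E=0$. For $\alpha\le2$, take instead $t_k=0$ for $k\ge1$ and let $E$ be the last term, so that $|E|_1\le m\rho^2\le\delta^{m+2}$.
\end{proof}

\subsection{The Number of Intervals}

\begin{theorem}\label{thm:count}
For every cubic in $n$ variables, $\A(p)$ has at most $(n+1)2^n+1$ connected components. For every $n\ge3$, there is a cubic with $Q\succ0$ for which it has more than $2^n/24$.
\end{theorem}

\begin{proof}
For the lower bound, let $m=n-2$ and $F_k=2u_{k-1}^2-1$. If $\hat u_0=\cos\varphi$, then $\hat u_m=\cos(2^m\varphi)$. Attach the test $1+4u_m$ to the cubic of Corollary~\ref{cor:program}. The numbers
$$\alpha_j=\frac1{\cos(j\pi/2^m)}-1,\qquad j=0,1,\dots,\lfloor2^m/3\rfloor,$$
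increase, lie in $[0,1]$, and satisfy $\hat u_m(\alpha_j)=(-1)^j$. By Lemma~\ref{lem:test}, $\alpha_j$ is admissible exactly when $j$ is even. This gives at least $\lfloor2^m/6\rfloor+1>2^n/24$ components.

For the upper bound, consider
$$V=\{(x,\alpha)\in\mathbb C^{n+1}:\nabla p(x)+\alpha x=0\},\qquad\Delta(x,\alpha)=\det(\nabla^2p(x)+\alpha I).$$
Let $Z$ be the union of the irreducible components of $V$ on which $\Delta$ is not identically zero. Where $\Delta\ne0$, the set $V$ is locally a graph over $\alpha$, so these components are curves. By B\'ezout's inequality~\cite{Hei}, their degrees sum to at most $2^n$, and $\Delta$ has at most $n2^n$ zeros on $Z$. Let $\tilde Z$ be the normalization of the projective closure of $Z$. It is compact, it has at most $2^n$ points over the hyperplane at infinity, and $\alpha$ extends to a continuous map $\tilde Z\to\mathbb C\cup\{\infty\}$.

Let $a\notin\A(p)$ be a limit of admissible parameters $\alpha^k$, with strict local minima $x^k$. Then $(x^k,\alpha^k)\in Z$. If the $x^k$ have a limit point $x$, then $x$ is a second-order point of $p_a$ but not a strict local minimum, so $(x,a)$ is a zero of $\Delta$ on $Z$. Otherwise, lifts of the $(x^k,\alpha^k)$ accumulate at a point of $\tilde Z$ at infinity, and $a$ is the value of $\alpha$ there. So there are at most $(n+1)2^n$ such numbers $a$. Every component of $\A(p)$ that does not contain $0$ has one of them as its left endpoint.
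\end{proof}

\section{Complexity of Choosing the Parameter}\label{sec:complexity}

The program in the last proof reads off the binary digits of an angle. We use these digits as a truth assignment. Encoding satisfiability in one variable goes back to Plaisted~\cite{Pla}; see~\cite{PS} for a real version with Chebyshev polynomials.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula one can construct in polynomial time a program with the following properties.
\begin{enumerate}
\item If the formula is unsatisfiable, then $\hat u_m(t)\le3/4$ for all $t\ge0$.
\item If it is satisfiable, then $\hat u_m(t^*)\ge0.99$ for some $t^*\in[0,0.001]$.
\item If the all-true assignment does not satisfy it, then $\hat u_m(0)=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose there are $\nu$ variables and $\kappa\ge1$ clauses, and put $s=\kappa+6$. Let $F_k=2u_{k-1}^2-1$ for $1\le k\le s\nu$. The $i$-th variable is represented by $u_{si}$, with $1$ meaning true and $-1$ false. The remaining gates evaluate the formula, using
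$$-u,\qquad\tfrac12(1+u+v-uv),\qquad\tfrac12(u+v+uv-1)$$
for negation, disjunction and conjunction. These meet the requirements on gates. Writing $l\in[-1,1]$ for the value of a literal, the output satisfies
\begin{equation}\label{eq:formula}
\frac{1+\hat u_m}2=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}\frac{1-l}2\Big).
\end{equation}
At $t=0$ every $\hat u_{si}$ equals $1$, which gives the third claim. If the formula is unsatisfiable, round each $\hat u_{si}$ to its sign. Some clause is violated, so its three literals have values at most $0$ and its factor in (\ref{eq:formula}) is at most $7/8$. This gives the first claim.

Given a satisfying assignment, let $\sigma_i=0$ for true variables and $\sigma_i=1$ for false ones, and set $\varphi=\pi\sum_i\sigma_i2^{-si}$. Since $\varphi\le\pi/(2^s-1)\le2^{2-s}$, the number $t^*=1/\cos\varphi-1$ is at most $\varphi^2\le0.001$. At $t^*$ we have $\hat u_{si}=\cos(2^{si}\varphi)=(-1)^{\sigma_i}\cos\theta_i$ with $0\le\theta_i\le2^{2-s}$. Every clause thus has a literal with $(1-l)/2\le4^{1-s}$, and $\hat u_m\ge1-2\kappa4^{1-s}\ge0.99$.
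\end{proof}

\subsection{Whether Regularization Can Do Harm}

\begin{theorem}\label{thm:upper}
Given a rational cubic that has $Q\succ0$ and a strict local minimum, it is NP-hard to decide whether some $\alpha>0$ is inadmissible, that is, whether $\A(p)$ is disconnected.
\end{theorem}

\begin{proof}
We reduce from 3-SAT, and may assume that the all-true assignment fails. Apply Corollary~\ref{cor:program} to the program of Lemma~\ref{lem:sat}, and attach the test $\ell=7-8u_m$. The coefficients have polynomial bit length, and $0$ is admissible because $\hat u_m(0)=-1$.

If the formula is satisfiable, then at $\alpha=t^*$ the minimizer has $\ell+\alpha\le7-8(0.98)+0.001<0$. If it is unsatisfiable, then $\ell\ge7-8(0.76)>0$ for $\alpha\le2$, and $\ell+\alpha>7-8(1.01)+2>0$ for $\alpha>2$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

In particular, the threshold beyond which \emph{every} parameter is admissible, for which $\alpha_{LM}$ provides an upper bound, is NP-hard to approximate within any factor.

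\subsection{The Ideal Parameter}

The cubics used so far have coefficients of exponentially different sizes. For the ideal parameter we prove hardness with bounded integer coefficients. The statement is unaffected if one accepts non-strict local minima, or even second-order points, as steps.

\begin{theorem}\label{thm:main}
Given a cubic $p$ in $n$ variables with $Q\succ0$ and integer coefficients of absolute value at most $24$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $p_\alpha$ has a strict local minimum for some $\alpha\in[0,2^{-n/2})$;
\item[(b)] $p_\alpha$ has no second-order point for any $\alpha\in[0,1]$.
\end{enumerate}
Hence it is strongly NP-hard to approximate the ideal parameter within a factor $2^{n/2}$.
\end{theorem}

\begin{proof}
Take the program of Lemma~\ref{lem:sat}. We will
\begin{enumerate}
\item replace the weights in (\ref{eq:g}) by chains of variables, each about half of its predecessor,
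\item check that the new cubic evaluates the program for $\alpha$ in a tiny interval $[0,\alpha_1]$, and
\item add a second cubic, in separate variables, that excludes all $\alpha\in[\alpha_1,1]$.
\end{enumerate}
Set
$$D=2(m+2),\qquad L=4D^2,\qquad N=D(2L+1),\qquad\eps=8^{-L},\qquad\tau=2^{mD-L/2}.$$
Then $\delta=8^{-D}$ and $\tau=4^{-D}\delta^{m+2}$.

\medskip\noindent\emph{Step 1: the chains.} For $0\le i\le m$, introduce variables $x_{i,j}$ with $0\le j\le2L$. Extend the chain $i=0$ by variables $x_{0,j}$ with $-N\le j<0$. Introduce one more chain $x_{*,j}$, $1\le j\le2L$, and let $x_{*,0}$ denote the constant $1$. Apart from the $N$ variables with $j<0$, there are at most $N/2$ variables. For $j\ge0$, write $x^{(j)}=(x_{*,j},x_{0,j},\dots,x_{m,j})$.

Let $C_k$ be the homogeneous cubic with $C_k(1,u)=\frac12u_k^2-u_kF_k(u)$. It has $|C_k|_1\le7/2$. Define
\begin{equation}\label{eq:chain}
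q(x)=\frac12\sum_{i,j}(2x_{i,j}-x_{i,j-1})^2+\frac12\sum_{i=0}^mx_{i,2L}^2+\sum_{k=0}^mC_k\big(x^{(L+kD)}\big),
\end{equation}
where the first sum runs over consecutive pairs in all chains. The last sum is homogeneous of degree three. The quadratic part of $q$ is positive definite, because each chain is pinned at one end, either by the constant $x_{*,0}$ or by the second sum.

\medskip\noindent\emph{Step 2: small parameters.} Make the invertible affine change of variables
$$u_i=x_{i,0}\quad(0\le i\le m),\qquad w_{i,j}=\eps^{-1/2}(2x_{i,j}-x_{i,j-1}).$$
With $u_*=1$, summing geometric series gives
$$x_{i,j}=2^{-j}u_i+\eps^{1/2}\lambda_{i,j}(w)\quad(j\ge0),\qquad x_{0,j}=2^{-j}\big(u_0+\eps^{1/2}\lambda_{0,j}(w)\big)\quad(j\le0),$$
where the $\lambda_{i,j}$ are linear forms with $|\lambda_{i,j}|_1\le1$. Let $S=\sum_{j=0}^N4^j$ and $\alpha_1=\eps/S$, and suppose that $\alpha=t\alpha_1$ with $t\in[0,1]$. We expand $q_\alpha/\eps$ in the variables $(u,w)$, measuring errors in $|\cdot|_1$.
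\begin{itemize}
\item The first sum in (\ref{eq:chain}) contributes exactly $\frac12\|w\|^2$.
\item The second contributes $\frac12\sum_i(2^{-L/2}u_i+\lambda_{i,2L}(w))^2$. This is a positive semidefinite form in $w$, plus an error of at most $2(m+1)\tau$.
\item For $j=L+kD$ we have $x^{(j)}=2^{-j}((1,u)+e(w))$, where each entry of $e$ has norm at most $2^j\eps^{1/2}\le\tau$. The $k$-th term of the third sum therefore contributes $\delta^kC_k((1,u)+e)$. This is the $k$-th term of $g$, plus an error of at most $\frac72((1+\tau)^3-1)\le25\tau$.
\item The regularization of the $x_{0,j}$ with $j\le0$ contributes $\frac t{2S}\sum_{j\le0}4^{-j}(u_0+\eps^{1/2}\lambda_{0,j})^2$. This is $\frac t2u_0^2$, plus an error of at most $2\tau$.
\item Each of the other variables has norm at most $2$ as a polynomial in $(u,w)$. Their regularization is an error of at most $N/S\le2^{-N}\le\tau$.
\end{itemize}
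The total error is at most $30(m+1)\tau\le\delta^{m+2}$. Lemma~\ref{lem:program} thus applies with $t_0=t$ and all other $t_k=0$. It gives a strict local minimum of $q_\alpha$ with $\|u-\hat u(t)\|_\infty\le0.01$ and $\|w\|\le1$.

Let $P$ be $q$ with the test $\ell=1+8x_{m,0}-16x_{*,1}$ attached. Since $x_{*,1}=\frac12+\frac12\eps^{1/2}w_{*,1}$, the value of $\ell$ at the minimum is within $0.09$ of $8\hat u_m(t)-7$. If the formula is satisfiable, then $t^*\alpha_1\in\A(P)$ by Lemma~\ref{lem:test}. If it is not, then $\ell+\alpha\le-0.91+\alpha_1<0$, and $P_\alpha$ has no second-order point for any $\alpha\in[0,\alpha_1]$.

\medskip\noindent\emph{Step 3: intermediate parameters.} Let $M$ be the least integer with $6\cdot4^{-M}\le\alpha_1$. Then $\alpha_1<24\cdot4^{-M}$ and $M\le N+2L$. In new variables $v_0,\dots,v_M,h$, write $r_j=v_j-2v_{j-1}$ and consider the strictly convex quadratic
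$$q'(v,h)=\frac12(v_0-1)^2+\frac12\sum_{j=1}^Mr_j^2+\frac12(h-1)^2.$$
The minimizer of $q'_\alpha$ has $\bar h=1/(1+\alpha)$. Its coordinate $\bar v_0$ is the first diagonal entry of the inverse Hessian, so
\begin{equation}\label{eq:variational}
\bar v_0=\max_v\Big(2v_0-v_0^2-\sum_jr_j^2-\alpha\|v\|^2\Big).
\end{equation}
Let $P'$ be $q'$ with the test $\ell'=1+24v_0-21h$ attached.

If $\alpha\le\alpha_1/1000$, then taking $v_j=2^j$ in (\ref{eq:variational}) gives $\bar v_0\ge1-\frac43\alpha4^M>0.9$. Hence $\ell'>0$ at the minimizer, and $\alpha\in\A(P')$.

If $\alpha\in[\alpha_1,1]$, apply the Cauchy--Schwarz inequality to $v_0=2^{-M}v_M-\sum_j2^{-j}r_j$ to get
$$v_0^2\le\Big(\frac{4^{-M}}\alpha+\frac13\Big)\Big(\alpha v_M^2+\sum_jr_j^2\Big)\le\frac12\Big(\alpha\|v\|^2+\sum_jr_j^2\Big).$$
Then (\ref{eq:variational}) gives $\bar v_0\le\max(2v_0-3v_0^2)=1/3$. Hence $\ell'+\alpha\le1+8-\frac{21}2+1<0$ at the minimizer, and $P'_\alpha$ has no second-order point.

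\medskip
Finally, let $p=2(P+P')$, where the summands use disjoint variables. It is constructed in polynomial time, has $Q\succ0$, and has integer coefficients bounded by $24$. It has $n\le\frac32N+M+4\le3N$ variables. The cubic $p_{2\alpha}$ has a strict local minimum, or a second-order point, exactly when both $P_\alpha$ and $P'_\alpha$ do. For a satisfiable formula, the parameter $2t^*\alpha_1<4^{-N}\le2^{-n/2}$ is therefore admissible. For an unsatisfiable one, (b) holds.
\end{proof}

\section{The Ideal Parameter of a Random Cubic}\label{sec:random}

We now turn from the worst case to a typical one. Fix $\gamma_1,\gamma_2,\gamma_3>0$ and let
\begin{equation}\label{eq:random}
p(x)=\frac1{\sqrt n}\Big(\gamma_1\sum_ig_ix_i+\gamma_2\sum_{i,j}g_{ij}x_ix_j+\gamma_3\sum_{i,j,k}g_{ijk}x_ix_jx_k\Big),
\end{equation}
where the sums are over ordered tuples and all the $g$'s are independent standard Gaussians. The covariance of $p$ is $\xi(x^Ty)/n$, where $\xi(s)=\gamma_1^2s+\gamma_2^2s^2+\gamma_3^2s^3$. Define
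$$\Lambda(s):=\frac{\xi'(s)+s\xi''(s)}{\sqrt{s\xi'(s)}}=\frac{\gamma_1^2+4\gamma_2^2s+9\gamma_3^2s^2}{\sqrt{\gamma_1^2s+2\gamma_2^2s^2+3\gamma_3^2s^3}},\qquad\alpha_c:=\min_{s>0}\Lambda(s).$$
In this section, ``constant'' means independent of $n$, and ``with high probability'' means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{thm:random}
With high probability, the cubic (\ref{eq:random}) has $\A(p)=(\alpha_n,\infty)$ for some $\alpha_n$. The ideal parameter converges to $\alpha_c$ in probability.
\end{theorem}

For example, if all $\gamma_k=1$, then $\alpha_c\approx3.917$, while the classical shift $-\lambda_{\min}(Q)$ tends to $2\sqrt2\approx2.828$. The parameter of~\cite{Z1} satisfies $\alpha_{LM}^2\ge\|b\|(\sum_i\|H_i\|^2)^{1/2}$. Here $\|b\|\to\gamma_1$, and $\sum_i\|H_i\|^2\ge\frac1n\sum_i\|H_i\|_F^2=(6\gamma_3^2+o(1))n$ by the law of large numbers. So $\alpha_{LM}$ is too large by a factor of order at least $n^{1/4}$.

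We need the following standard estimates. There is a constant $K$ such that, with high probability, $\|b\|,\|Q\|,\|H\|\le K$ and $\|b\|\ge\gamma_1/2$. Also, $\|Q\|\to2\sqrt{\xi''(0)}$ in probability.

We also need a description of $p$ on a single sphere. For $x\ne0$, let $\mu(x)=-x^T\nabla p(x)/\|x\|^2$. The \emph{spherical gradient} at $x$ is $\nabla p(x)+\mu(x)x$, and the \emph{spherical Hessian} is the restriction of $\nabla^2p(x)+\mu(x)I$ to $x^\perp$. The next statement is the one-species case of~\cite[Theorem 1.6]{HS}, applied to $\sigma\mapsto np(\sqrt{s/n}\,\sigma)$. The number of critical points and the limit of $\mu$ were found earlier in~\cite{BCNS}.

\begin{theorem}[Huang and Sellke]\label{thm:HS}
Fix $s>0$ with $s\xi''(s)<\xi'(s)$. There is $c>0$ such that for every $\iota>0$ there is $\eps>0$ for which the following holds with high probability. On the sphere $\|x\|^2=s$, the function $p$ has critical points $x_-$ and $x_+$, with spherical Hessians $\succeq cI$ and $\preceq-cI$ respectively, and $|\mu(x_-)-\Lambda(s)|\le\iota$. Every point of the sphere whose spherical gradient has norm at most $\eps$ is within distance $\iota$ of $x_-$ or $x_+$.
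\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Theorem~\ref{thm:HS} covers only small spheres. We will
\begin{enumerate}
\item use that $\nabla^2p$ is affine to confine the relevant local minima to such spheres,
\item show that the minimizers on these spheres form one smooth curve, and
\item read off $\A(p)$ from the multiplier along the curve.
\end{enumerate}
Differentiation gives
$$\Lambda'(s)=\frac{27\gamma_3^4s^4+24\gamma_2^2\gamma_3^2s^3+18\gamma_1^2\gamma_3^2s^2-\gamma_1^4}{2(s\xi'(s))^{3/2}}.$$
Thus $\Lambda'$ has a single positive zero $s_c$, with $\Lambda''(s_c)>0$ and $\Lambda(s_c)=\alpha_c$. The hypothesis of Theorem~\ref{thm:HS} says that $s<s_1:=\gamma_1/(\sqrt3\gamma_3)$, and $s_c<s_1$ because $\Lambda'(s_1)>0$. By the arithmetic--geometric mean inequality, $\Lambda\ge2\sqrt{\xi''}$, with equality at $s_1$. We can therefore fix $s_+\in(s_c,s_1)$ and $\beta,\eta>0$ with
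\begin{equation}\label{eq:order}
2\sqrt{\xi''(0)}<\alpha_c<\beta<\beta+\eta<2\sqrt{\xi''(s_+)}.
\end{equation}

\medskip\noindent\emph{Step 1: confinement.} We claim that there is a constant $s_-\in(0,s_c)$ such that, with high probability, every second-order point $x$ of every $p_\alpha$ with $\alpha\in[0,\beta]$ has $\|x\|^2\in J:=[s_-,s_+]$. The lower bound follows from
$$0=\|\nabla p_\alpha(x)\|\ge\gamma_1/2-(K+\beta)\|x\|-K\|x\|^2/2.$$

For the upper bound we use a net argument, as in~\cite{Sub}. For fixed $x$ with $\|x\|^2=s_+$, the restriction of $\nabla^2p(x)$ to $x^\perp$ is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $\xi''(s_+)/n$. Its empirical spectral measure lies outside any fixed weak neighborhood of the semicircle law of radius $2\sqrt{\xi''(s_+)}$ with probability $e^{-\Omega(n^2)}$~\cite{BAG}. By (\ref{eq:order}), we have $\lambda_{\min}(\nabla^2p(x))<-\beta-\eta$ except with such a probability. An $\eta/K$-net of the sphere has $e^{O(n)}$ points, so with high probability $\lambda_{\min}(\nabla^2p)<-\beta$ on the whole sphere.

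The set $\{x:\nabla^2p(x)+\beta I\succeq0\}$ thus misses this sphere. It is convex because $p$ is cubic, and with high probability it contains the origin, by (\ref{eq:order}). So it lies inside the sphere, which proves the claim.

\medskip\noindent\emph{Step 2: the curve.} Call $x$ a \emph{spherical minimum} if its spherical gradient is zero and its spherical Hessian is positive semidefinite. We claim that, with high probability, for every $s\in J$ there is exactly one spherical minimum $x(s)$ with $\|x(s)\|^2=s$. Moreover, its spherical Hessian is positive definite, and $x(s)$ and $\Lambda_n(s):=\mu(x(s))$ are smooth, with their first three derivatives bounded by a constant.

By compactness, it suffices to prove this in a neighborhood of constant size of each $\bar s\in J$. Near the sphere $\|x\|^2=\bar s$, the function $\mu$, the spherical gradient, and the extreme eigenvalues of the spherical Hessian have Lipschitz constants depending only on $K$ and $\bar s$. Take $c$ and $x_\pm$ from Theorem~\ref{thm:HS} at $\bar s$, and consider
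$$\Psi(x,\mu)=\big(\nabla p(x)+\mu x,\ \|x\|^2\big),\qquad D\Psi=\begin{bmatrix}\nabla^2p(x)+\mu I&x\\2x^T&0\end{bmatrix}.$$
At $z_-=(x_-,\mu(x_-))$, the inverse of $D\Psi$ is bounded in terms of $c,K,\bar s$. Indeed, in a linear system with this matrix, the last row determines the component along $x_-$. The spherical Hessian then determines the component in $x_-^\perp$, and the remaining equation determines the last unknown. Also, $\Psi$ is quadratic, with second derivative bounded by a constant.

The inverse function theorem therefore gives constants $\rho,\rho'>0$ such that, for $|s-\bar s|\le\rho'$, the equation $\Psi=(0,s)$ has exactly one solution within distance $\rho$ of $z_-$. Implicit differentiation bounds its first three derivatives by a constant. We take $\rho$ small enough that the spherical Hessian is positive definite within $\rho$ of $x_-$ and negative definite within $\rho$ of $x_+$. The solution is then a spherical minimum.

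For uniqueness, choose $\iota$ small relative to $\rho$, take the corresponding $\eps$, and shrink $\rho'$. Let $x$ be a spherical minimum with $|\|x\|^2-\bar s|\le\rho'$. Its rescaling to squared norm $\bar s$ has spherical gradient $O(\rho')\le\eps$, so $x$ is within $\iota+O(\rho')$ of $x_-$ or $x_+$. The sign of the spherical Hessian excludes $x_+$. Hence $(x,\mu(x))$ is within $\rho$ of $z_-$, and is the solution already found. This proves the claim.

For each fixed $s$, Theorem~\ref{thm:HS} gives $\Lambda_n(s)\to\Lambda(s)$ in probability. Because the first three derivatives are bounded, finite differences on an arbitrarily fine fixed grid show that $\Lambda_n$, $\Lambda_n'$ and $\Lambda_n''$ converge uniformly on $J$, in probability. Recall that $s_c$ is the only zero of $\Lambda'$ and that $\Lambda''(s_c)>0$. So with high probability $\Lambda_n'$ has a single zero $s_n\in J$, where it changes sign from negative to positive. Moreover, $\alpha_n:=\Lambda_n(s_n)\to\alpha_c$ in probability. By (\ref{eq:order}), we may assume that $\|Q\|<\alpha_n<\beta$.

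\medskip\noindent\emph{Step 3: the admissible set.} Suppose that $\alpha\le\alpha_n$ is admissible. The local minimum of $p_\alpha$ is a spherical minimum with multiplier $\alpha$. By Steps 1 and 2, it equals $x(s)$ for some $s\in J$ with $\Lambda_n(s)=\alpha$. This forces $s=s_n$ and $\alpha=\alpha_n$. Differentiating $\Psi(x(s),\Lambda_n(s))=(0,s)$ at $s_n$ gives
$$\big(\nabla^2p(x(s_n))+\alpha_nI\big)x'(s_n)=0,\qquad2x(s_n)^Tx'(s_n)=1.$$
The Hessian at the minimum is thus singular, contradicting (C1).

Now let $\alpha>\alpha_n$, and minimize $p_\alpha$ over the ball $\|x\|^2\le s_n$. A minimizer on the boundary would be a spherical minimum, hence equal to $x(s_n)$. But $\nabla p_\alpha(x(s_n))=(\alpha-\alpha_n)x(s_n)$, so moving inward from that point decreases $p_\alpha$. The minimizer is therefore interior, and is a local minimum. Since $Q+\alpha I\succ0$, it is strict by (C3).
\end{proof}

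\section{Conclusion}\label{sec:conclusion}

For a cubic model, the LM parameters that give a well-defined step can form exponentially many intervals. Unless $\mathrm P=\mathrm{NP}$, neither the start of the first interval nor the start of the last can be approximated in polynomial time. In particular, the obstacle to computing the ideal parameter noted in~\cite{Z1} cannot be removed by a polynomial-time reformulation. What remains available, given an exact test of admissibility, is bisection between an inadmissible and an admissible value. It converges to the left endpoint of some interval, and for the random cubics of Section~\ref{sec:random} this is the ideal parameter with high probability.

Several questions are left open. The bounds in Theorem~\ref{thm:count} differ by a factor of order $n$. We have proved Theorem~\ref{thm:upper} only with coefficients of polynomial bit length, not in the strong sense. Finally, Theorem~\ref{thm:random} treats only isotropic cubics. A threshold formula for prescribed $b$ and $Q$ with a random third derivative could lead to a practical first guess for the parameter that is much smaller than $\alpha_{LM}$.

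\end{document}
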